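# A Short Proof of the Regret Bounds for Online Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *cooperative spectrum sensing* (CSS), several devices observe different features of one data stream. *Online vertical federated learning* (OVFL), due to Wang and Xu, trains a joint model on such a stream using local updates and quantized feature embeddings. Its two regret bounds, without and with quantization, were originally proved through two coordinatewise lemmas and a chain of estimates on squared local gradients. In this work, we obtain both bounds from one error estimate and one expansion of a square. Moving the error to the other side of the update equation before squaring removes the chain of squared-gradient estimates. The assumptions are unchanged and the conclusions are stronger: the quadratic quantization term and the explicit factor counting the devices both disappear. An example shows that the remaining squared-gradient term is exact.

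## I. Introduction

Before using a licensed band, *secondary users* (SUs) need to know whether its owner is transmitting. In CSS, a *fusion center* (FC) makes this decision from the measurements of many SUs. *Vertical federated learning* (VFL) allows the decision rule to be learned while the raw measurements stay on the devices. Each SU trains a feature extractor, and the FC trains a head model on the extracted features.

Wang and Xu [1] introduced OVFL for measurements that arrive sequentially. Their main results are two bounds on its regret over $T$ rounds. For a suitable learning rate, the regret is $\mathcal O(\sqrt T)$ without quantization. It is $\mathcal O(\sqrt T+T\rho)$ when quantization changes each gradient entry by at most $\rho$.

A round of OVFL differs from a gradient step because the local models drift and the messages are quantized. The proof in [1] handles this difference twice. It first appears in the inner product between the update and the displacement from the optimal model, and it appears again in the squared length of the update.

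In this work, we show that the second appearance can be avoided. Let $u_t$ be the displacement from the optimal model, $g_t$ the true gradient, $e_t$ the total gradient error of the round, and $\gamma$ the effective step size. We square the update in the form
$$u_{t+1}+\gamma e_t=u_t-\gamma g_t .$$
The squared error then has a favorable sign and can be discarded, and no product of $e_t$ with $g_t$ arises. This has three consequences. (1) Both theorems of [1] follow from one short argument with no auxiliary lemma. (2) Both bounds improve, since only the true gradient enters the quadratic term. (3) That term receives its best possible constant.

Section II reviews earlier work. Sections III and IV recall the model and the algorithm. Section V states the regret bounds, Section VI examines their tightness, and Section VII concludes. The complete proof of both bounds is in Appendix A.

## II. Related Work

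### A. Vertical Federated Learning

Communication in VFL is commonly reduced by taking several local steps between exchanges [2] and by compressing the embeddings [3]. These works train on a fixed dataset. OVFL applies both techniques to losses that change from round to round.

### B. Online Federated Learning

The regret analysis of *online gradient descent* (OGD) by telescoping squared distances is due to Zinkevich [4]. The authors of [5] study federated OGD with quantization and periodic communication for horizontally partitioned data. For vertically partitioned data, the closest work is [1]. We take from it the algorithm, the assumptions, and the idea of bounding gradient drift by the distance traveled within a round. Later papers use similar assumptions for denoised embeddings [6] and multimodal data [7]. The bound in [6] retains both the quadratic error term and the factor counting the devices. We know of no earlier simplification of the proofs in [1].

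### C. Gradient Methods with Errors

Subgradient methods with deterministic errors are analyzed in [8], [9], and inexact online methods in [10]. Pairing the gradient error with the *new* iterate is a known device. It appears, for example, in the analysis of inexact proximal-gradient methods by Schmidt, Le Roux and Bach [11]. Our contribution is to apply it to an entire OVFL round, with drift and quantization treated as one error. No result from these papers is needed in our proof.

## III. System Model

There are $K\ge1$ SUs, indexed by $k=1,\dots,K$, and one FC, indexed by $k=0$. Party $k$ holds a parameter block $\theta_k$, and the overall model is
$$\Theta=[\theta_0^\top,\dots,\theta_K^\top]^\top\in\mathbb R^D .$$
In round $t$, SU $k$ maps its new samples to an embedding $h_k^t(\theta_k)$. For the FC, put $h_0^t(\theta_0)=\theta_0$. The loss in round $t$ depends on the model through these quantities, and as in [1] we write
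$$F_t(\Theta)=F_t\big(h_0^t(\theta_0),\dots,h_K^t(\theta_K)\big).$$

Let $\Theta^{t,0}$ be the model at the start of round $t$, and let $\Theta^*$ minimize $\sum_{t=1}^TF_t$. The regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\big[F_t(\Theta^{t,0})-F_t(\Theta^*)\big].\tag{1}$$
Our bounds hold for every realization of the data and the quantizers, so the expected-regret statements of [1] follow by taking expectations. All norms are Euclidean, and $\nabla_k$ is the gradient with respect to $\theta_k$.

## IV. Online Vertical Federated Learning

Fix a learning rate $\eta>0$ and a number $E\ge1$ of local iterations. Round $t$ of the algorithm of [1] has three stages.

*1) Embedding Computation:* Each SU sends the FC a quantized copy of $h_k^t(\theta_k^{t,0})$.

*2) Model Representation Distributing:* The FC broadcasts these copies along with a quantized copy of $\theta_0^{t,0}$. Write $\hat\Phi^{t,0}_{-k}$ for this collection with the entry of party $k$ removed.

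*3) Head and Feature Model Updating:* Each party holds the received values fixed and, for $\tau=0,\dots,E-1$, computes
$$\hat{\mathbf G}_k^{t,\tau}=\nabla_kF_t\big(\hat\Phi_{-k}^{t,0},h_k^t(\theta_k^{t,\tau})\big),\qquad \theta_k^{t,\tau+1}=\theta_k^{t,\tau}-\eta\hat{\mathbf G}_k^{t,\tau}.$$
Stacking the $K+1$ blocks gives
$$\Theta^{t,\tau+1}=\Theta^{t,\tau}-\eta\hat{\mathbf G}^{t,\tau},\qquad \Theta^{t+1,0}=\Theta^{t,E}.\tag{2}$$

## V. Regret Analysis

We state the result for exact messages first and then allow quantization. Assumptions 1–5 are those of [1], with the same numbering.

### A. OVFL without quantization

Define the exact local gradients
$$\mathbf G_k^{t,\tau}=\nabla_kF_t\big(\theta_0^{t,0},\dots,\theta_k^{t,\tau},\dots,\theta_K^{t,0}\big),$$
in which only block $k$ has moved since the start of the round. Let $\mathbf G^{t,\tau}$ be their stack, so that $\mathbf G^{t,0}=\nabla F_t(\Theta^{t,0})$. With exact messages, $\hat{\mathbf G}^{t,\tau}=\mathbf G^{t,\tau}$.

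**Assumption 1.** Every $F_t$ is a differentiable convex function of $\Theta$.

**Assumption 2.** Every $F_t$ is $L$-Lipschitz. In particular, $\|\nabla_kF_t(\Theta)\|\le L$ for each block $k$.

**Assumption 3.** For all $t,k,\tau,\tau'$, we have $\|\mathbf G_k^{t,\tau'}-\mathbf G_k^{t,\tau}\|\le\epsilon\|\theta_k^{t,\tau'}-\theta_k^{t,\tau}\|$.

**Assumption 4.** All entries of the iterates and of $\Theta^*$ lie in $[-\beta,\beta]$.

Assumption 1 lets us linearize the loss. Assumptions 2 and 3 control the change of the gradient within a round, and Assumption 4 limits the cost of a gradient error.

**Theorem 1.** *Under Assumptions 1–4, OVFL with exact messages satisfies, for every $E\ge1$,*
$$\mathrm{Reg}_T\le\frac{\|\Theta^{1,0}-\Theta^*\|^2}{2\eta E}+\frac12\eta TEL^2+2\eta T\beta D\epsilon(E-1)L.\tag{3}$$
*In particular, it satisfies the bound of [1, Theorem 1]:*
$$\mathrm{Reg}_T\le\frac{\|\Theta^{1,0}-\Theta^*\|^2}{2\eta E}+\frac12\eta TEKL^2+2\eta T\beta D\epsilon EL.\tag{4}$$

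*Proof.* See Appendix A. ∎

With the other parameters fixed, taking $\eta$ proportional to $1/\sqrt T$ gives regret $\mathcal O(\sqrt T)$. For $E=1$, the drift term vanishes and (3) is the usual OGD bound.

### B. OVFL with quantization

The iterates now follow (2) with quantized messages. The vector $\mathbf G^{t,\tau}$ keeps its definition and serves as a reference for $\hat{\mathbf G}^{t,\tau}$.

**Assumption 5.** All entries of $\hat{\mathbf G}^{t,\tau}-\mathbf G^{t,\tau}$ lie in $[-\rho,\rho]$.

**Theorem 2.** *Under Assumptions 1–5, OVFL with quantized messages satisfies, for every $E\ge1$,*
$$\mathrm{Reg}_T\le\frac{\|\Theta^{1,0}-\Theta^*\|^2}{2\eta E}+\frac12\eta TEL^2+2\eta T\beta D\epsilon(E-1)L+2T\beta D\rho.\tag{5}$$
*In particular, it satisfies the bound of [1, Theorem 2]:*
$$\mathrm{Reg}_T\le\frac{\|\Theta^{1,0}-\Theta^*\|^2}{2\eta E}+\eta TEKL^2+\eta TED\rho^2+2\eta T\beta D\epsilon EL+2T\beta D\rho.\tag{6}$$

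*Proof.* See Appendix A. ∎

Quantization thus adds only the term $2T\beta D\rho$ to (3). The rate $\mathcal O(\sqrt T)$ is preserved whenever $\rho=\mathcal O(1/\sqrt T)$.

The improvement comes from the steps that the proof omits. The argument in [1] bounds $\|\sum_\tau\hat{\mathbf G}^{t,\tau}\|^2$ by $E\sum_\tau\|\hat{\mathbf G}^{t,\tau}\|^2$, splits each summand into an exact part and a quantization part, and estimates both squares. These steps produce the second and third terms of (6), and none of them occurs in Appendix A. The two coordinatewise lemmas of [1] are replaced by the single norm bound (8).

## VI. Tightness

The proof in [1] uses only the block bounds in Assumption 2, so we also record what those alone imply.

**Proposition 1.**

*(a) The coefficient $\frac12$ of $\eta TEL^2$ in (3) and (5) cannot be lowered.*

*(b) Suppose Assumption 2 is weakened to the block bounds $\|\nabla_kF_t\|\le L$. Then (3) and (5) hold with $\frac12\eta TE(K+1)L^2$ as their second term, and this term cannot be lowered. The bound (6) holds unchanged, whereas (4) can fail.*

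*Proof.* See Appendix B. ∎

Part (b) also clarifies one step of [1], where $\|\mathbf G^{t,\tau}\|^2$ is bounded by $KL^2$. This vector has $K+1$ blocks, in general evaluated at different models, and adding the block bounds gives $(K+1)L^2$. Our quadratic term involves only $\nabla F_t(\Theta^{t,0})$. The Lipschitz condition applies directly to this vector, which is why we obtain (4) exactly as stated in [1].

## VII. Conclusion

We treated a round of OVFL as one inexact gradient step and paired its error with the model at the end of the round. This gives a single short proof of both regret theorems of Wang and Xu, with smaller bounds. Like the original analysis, it assumes convex losses and bounded iterates. Two directions remain for further work: relaxing these conditions for neural feature extractors, and expressing $\rho$ in terms of the number of transmitted bits.

## References

[1] H. Wang and J. Xu, "Online vertical federated learning for cooperative spectrum sensing," arXiv:2312.11363, 2023.

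[2] Y. Liu et al., "A communication efficient collaborative learning framework for distributed features," arXiv:1912.11187, 2019.

[3] T. Castiglia, A. Das, S. Wang, and S. Patterson, "Compressed-VFL: Communication-efficient learning with vertically partitioned data," in *Proc. ICML*, 2022.

[4] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[5] D. Kwon, J. Park, and S. Hong, "Tighter regret analysis and optimization of online federated learning," arXiv:2205.06491, 2022.

[6] H. Wang, X. Zhong, K. Liu, F. Liu, and W. Zhang, "Denoising and adaptive online vertical federated learning for sequential multi-sensor data in Industrial Internet of Things," arXiv:2501.01693, 2025.

[7] H. Wang et al., "Multimodal online federated learning with modality missing in Internet of Things," arXiv:2505.16138, 2025.

[8] A. Nedić and D. P. Bertsekas, "The effect of deterministic noise in subgradient methods," *Mathematical Programming*, vol. 125, 2010.

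[9] J. Bolte, T. Le, É. Moulines, and E. Pauwels, "Inexact subgradient methods for semialgebraic functions," arXiv:2404.19517, 2024.

[10] R. Dixit, A. S. Bedi, R. Tripathi, and K. Rajawat, "Online learning with inexact proximal online gradient descent algorithms," arXiv:1806.00202, 2018.

[11] M. Schmidt, N. Le Roux, and F. Bach, "Convergence rates of inexact proximal-gradient methods for convex optimization," arXiv:1109.2415, 2011.

## Appendix A. Proof of Theorems 1 and 2

It suffices to prove (5). Its case $\rho=0$ gives (3), and (4) and (6) follow term by term because $K\ge1$.

Put $\gamma=\eta E$, $u_t=\Theta^{t,0}-\Theta^*$ and $g_t=\nabla F_t(\Theta^{t,0})=\mathbf G^{t,0}$. Assumptions 1 and 4 give
$$F_t(\Theta^{t,0})-F_t(\Theta^*)\le g_t^\top u_t,\qquad \|u_t\|\le2\beta\sqrt D.\tag{7}$$
By Assumption 2, the entries of each $\mathbf G^{t,\tau}$ lie in $[-L,L]$. If $\rho\ge L$, then $g_t^\top u_t\le2\beta DL\le2\beta D\rho$, and (5) is immediate. So assume $\rho<L$.

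*The error of a round.* The entries of $\hat{\mathbf G}^{t,\tau}$ lie in $[-2L,2L]$, so each local step has length at most $2\eta L\sqrt D$. Assumption 5 and Assumption 3, the latter squared and summed over the blocks, give
$$\|\hat{\mathbf G}^{t,\tau}-g_t\|\le\sqrt D\rho+\epsilon\|\Theta^{t,\tau}-\Theta^{t,0}\|\le\sqrt D\,(\rho+2\eta\epsilon\tau L).$$
Hence the average error $e_t=\frac1E\sum_{\tau=0}^{E-1}(\hat{\mathbf G}^{t,\tau}-g_t)$ satisfies
$$\|e_t\|\le\sqrt D\,\big(\rho+\eta\epsilon(E-1)L\big).\tag{8}$$

*The square.* By (2), we have $u_{t+1}+\gamma e_t=u_t-\gamma g_t$. Square both sides and drop $\gamma^2\|e_t\|^2$ from the left:
$$\|u_{t+1}\|^2+2\gamma e_t^\top u_{t+1}\le\|u_t\|^2-2\gamma g_t^\top u_t+\gamma^2\|g_t\|^2.$$
Rearranging, and bounding $-e_t^\top u_{t+1}\le\|e_t\|\|u_{t+1}\|$ by (7) and (8), we get
$$g_t^\top u_t\le\frac{\|u_t\|^2-\|u_{t+1}\|^2}{2\gamma}+\frac\gamma2\|g_t\|^2+2\beta D\big(\rho+\eta\epsilon(E-1)L\big).\tag{9}$$
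Sum over $t=1,\dots,T$. The left sides add up to at least $\mathrm{Reg}_T$ by (7), the first term on the right telescopes, and $\|g_t\|\le L$. This proves (5). ∎

*Remark.* The proof also covers two other readings of the hypotheses in [1].

1. Assumption 4 might be imposed only on $\Theta^*$ and $\Theta^{1,0},\dots,\Theta^{T,0}$. The last update does not affect the regret, so we may then set $e_T=0$ and $u_{T+1}=u_T-\gamma g_T$. Inequality (9) holds for $t=T$ with no bound on $u_{T+1}$.
2. The reference gradients $\mathbf G^{t,\tau}$ might be computed along an unquantized local run restarted at $\Theta^{t,0}$. Assumption 3 then refers to that run. Its steps have length at most $\eta L\sqrt D$, so (8) still holds.

## Appendix B. Proof of Proposition 1

Appendix A uses more than the block bounds only in its last step, where $\|g_t\|\le L$. The block bounds give $\|g_t\|^2\le(K+1)L^2$ instead, and summing (9) yields the modified forms of (3) and (5). Since $(K+1)/2\le K$, the bound (6) follows as well.

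For the remaining claims, let $T$ be even, let each block be a scalar, and take
$$h_k^t(\theta_k)=\theta_k,\qquad F_t(\Theta)=(-1)^t a^\top\Theta,\qquad \Theta^{1,0}=0,$$
where $L>0$ and $a\in[-L,L]^{K+1}$. Use exact messages, so that $\rho=0$. The losses sum to zero, so $\Theta^*=0$ is a minimizer. Each loss has a constant gradient, so Assumption 3 holds with $\epsilon=0$.

Odd rounds move the model from $0$ to $\eta Ea$, and even rounds move it back. Thus Assumption 4 holds with $\beta=\eta EL$. The loss is $0$ in odd rounds and $\eta E\|a\|^2$ in even rounds, which gives
$$\mathrm{Reg}_T=\tfrac12\eta TE\|a\|^2 .$$
For $a=(L,0,\dots,0)$, Assumption 2 holds, and (3) and (5) are equalities. This proves (a). For $a=(L,\dots,L)$, the block bounds hold and the regret is $\frac12\eta TE(K+1)L^2$. This attains the modified bounds and exceeds the right side of (4), which proves (b). ∎
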